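# Random Points in a Ball Can Require Superpolynomially Many Tangent Cuts for Euclidean Max-Sum Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cutting plane algorithms of Bui, Spiers and Loxton solve Euclidean max-sum problems exactly, and are fast on many random test sets. We determine how many tangent cuts are unavoidable when $p$ of $n$ independent uniform points in a ball of fixed dimension $s\ge2$ are to be selected, with $2\le p\le n/2$. Tangents may be taken at any real vectors that satisfy the cardinality constraint. Up to an additive constant, the expected logarithm of the least number of tangents that prove optimality has order $p\ln(1+M/p)$, where $M=(n/p)^{1-1/s}$. For points in a disc, this order reaches $n^{1/3}$. The lower bound also applies to branch and bound based on the continuous relaxation, with arbitrary convex branching. The upper bound is attained by the repeated ILP method once the tangent at the continuous optimum is added.

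**Keywords:** Euclidean distance matrix, cutting plane methods, maximum diversity, average-case analysis, lower bounds

## 1. Introduction

This paper studies how many tangent planes are needed to solve the *Euclidean max-sum diversity problem* on random data. For locations $v_1,\dots,v_n\in\mathbb R^s$ and an integer $p$, the problem is

$$
\max\ f(x):=\tfrac12\langle Qx,x\rangle\quad\text{s.t.}\quad x\in\mathcal K:=P\cap\{0,1\}^n, \tag{EMSDP}
$$

where $q_{ij}=|v_i-v_j|$ and $P=\{x\in\mathbb R^n:\sum_i x_i=p\}$.

Spiers et al. (2023) used the concavity of $f$ on $P$ to solve this problem with the tangent planes

$$h(x,y):=f(y)+\langle Qy,x-y\rangle .$$

We say that a finite set $A\subset P$ *proves optimality* if $\max_{x\in\mathcal K}\min_{y\in A}h(x,y)$ equals the optimal value. Bui et al. (2023) extended the approach to general polyhedral constraints. They gave two exact algorithms, the repeated ILP method and the forced cardinality method, as well as a procedure for adding tangents at fractional points. They proved finite convergence, solved random instances with 3000 locations in a cube within seconds, and asked for difficult instances.

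The known evidence of difficulty is experimental. Spiers et al. (2025) report that the problem becomes harder as the dimension grows, and that locations on the boundary of a ball are challenging. For other problems, Hijazi et al. (2014) constructed a convex binary program on which outer approximation needs exponentially many iterations, and Pegden and Sevekari (2020) proved lower bounds for classes of branch and cut algorithms on random Euclidean travelling salesman instances. Cunden et al. (2026) analyse the optimal value of random diversity problems with squared distances and $p$ proportional to $n$. We know of no earlier superpolynomial lower bound on the number of tangents for random instances of (EMSDP) in fixed dimension.

Fix $s\ge2$, let the locations be independent and uniform in the unit ball, and let $2\le p\le n/2$. Put

$$M=(n/p)^{1-1/s},\qquad \Phi=p\ln(1+M/p).$$

Our main result, Theorem 9, implies that the smallest set $A\subset P$ that proves optimality satisfies

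$$c\,\Phi-C\ \le\ \mathbb E\ln|A|\ \le\ C\,\Phi,$$

with constants $c,C>0$ depending only on $s$. Writing $p_*=n^{(s-1)/(2s-1)}$, the order of $\Phi$ is as follows.

| Cardinality | Order of $\Phi$ |
|---|---|
| $p\le p_*^{\,1-\epsilon}$, with $\epsilon>0$ fixed | $p\ln n$ |
| $p$ of order $p_*$ | $p_*$, the largest possible order |
| $p_*\le p\le n/2$ | $(n/p)^{1-1/s}$ |

In the first range, the number of tangents is at least a fixed positive power of the number of feasible solutions, with probability at least $0.9$ for large $n$. Its geometric mean is superpolynomial whenever $p\to\infty$ and $p=o(n/(\ln n)^{s/(s-1)})$. No rule for choosing tangent points in $P$ avoids this, even in the plane.

The role of $M$ can be explained informally. Good solutions lie in a thin outer shell. Divide it into $M$ patches of diameter about $L=(p/n)^{1/s}$. Each patch contains about one location whose reduced cost is of order $L$, and an exchange within a patch makes a tangent plane inaccurate by about $L$. The problem therefore behaves like $M$ separate close decisions, which the tangents have to resolve jointly. These decisions interact at long range, and controlling that interaction is the main task in the proofs.

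Section 2 relates tangent planes to convex covers of $\mathcal K$. Section 3 proves the upper bound, and Section 4 proves the lower bounds and the main theorem.

## 2. Tangent planes and convex covers

From now on the locations are random as above, and

$$d=s-1,\qquad \tau=p/n,\qquad L=\tau^{1/s},\qquad\text{so that}\quad M=L^{-d},\quad M\tau=L.$$

The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $s$. Let $B$ be the unit ball, $S$ its boundary, $\sigma$ the uniform probability on $S$, and $B(z,r)$ the closed ball with centre $z$ and radius $r$. For every $m$, the sphere can be partitioned into $m$ cells of measure $1/m$ and diameter $O(m^{-1/d})$ (Leopardi, 2009). We call this an *$m$-partition*.

Let $x^*$ be an optimal solution, $f^*=f(x^*)$ and $\Delta(x)=f^*-f(x)$. Let $\bar x$ maximise $f$ over $\bar{\mathcal K}=P\cap[0,1]^n$, and let $G=f(\bar x)-f^*$ be the integrality gap. Ties are broken by a fixed rule.

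### 2.1. The energy norm

Identify a vector $x$ with the measure $\sum_i x_i\delta_{v_i}$. For a compactly supported signed measure $\mu$, set

$$\varphi_\mu(v)=\int|v-w|\,d\mu(w),\qquad f(\mu)=\tfrac12\int\varphi_\mu\,d\mu .$$

If $u$ has total mass zero, put $\|u\|^2=-f(u)$. The classical Crofton and Fourier representations (for the latter, see Székely and Rizzo, 2013) state that

$$
\|u\|^2=c_s\int_S\int_{\mathbb R}u(\{v:\langle v,\omega\rangle>b\})^2\,db\,d\sigma(\omega)
=c_s'\int_{\mathbb R^s}\frac{|\hat u(w)|^2}{|w|^{s+1}}\,dw, \tag{1}
$$

with positive constants $c_s,c_s'$. Thus $\|\cdot\|$ is a Hilbert norm, and $\|\delta_v-\delta_w\|^2=|v-w|$. If $u$ is supported on a line, $\|u\|^2$ is the integral of the square of its distribution function.

For measures of equal mass, expansion gives

$$f(\mu)=f(\nu)+\int\varphi_\nu\,d(\mu-\nu)-\|\mu-\nu\|^2 . \tag{2}$$

In particular, $h(x,y)=f(x)+\|x-y\|^2$ for $x,y\in P$. The Cauchy–Schwarz inequality gives

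$$|\varphi_u(v)-\varphi_u(w)|\le2\|u\|\,|v-w|^{1/2}. \tag{3}$$

**Lemma 1.** *If $u$ has mass zero and $r>0$, then $\int_{\mathbb R^s}u(B(z,r))^2dz\lesssim r^d\|u\|^2$. If $u$ is also integer valued, then $\int_{\mathbb R^s}|u(B(z,r))|\,dz\lesssim r^d\|u\|^2$.*

*Proof.* The Fourier transform of the indicator of $B(0,r)$ has squared modulus $O(r^{s-1}|w|^{-s-1})$. Apply Plancherel's theorem and (1). For the second claim, use $|k|\le k^2$ for integers $k$. ∎

### 2.2. Convex covers

Let $N$ be the least number of convex subsets of $\bar{\mathcal K}$ that cover $\mathcal K$ and on each of which $f\le f^*$.

Consider any branch and bound tree whose nodes are convex subsets of $\bar{\mathcal K}$ and whose node bounds are at least the maximum of $f$ over the node. At termination its leaves form such a cover, so there are at least $N$ of them. This includes trees based on the penalised objective $f(x)+\frac\rho2\sum_i x_i(1-x_i)$ with $\rho\ge0$.

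For the upper bound we use the repeated ILP method of Bui et al. (2023) with one extra initial tangent.

1. Choose any $x^0\in\mathcal K$ and set $A=\{x^0,\bar x\}$.
2. Maximise $\min_{y\in A}h(x,y)$ over $x\in\mathcal K$, and add a maximiser to $A$.
3. Stop if the maximum is at most the best value of $f$ on $A\cap\mathcal K$. Otherwise return to step 2.

Let $T$ be the final size of $A$. Part (b) below is a midpoint argument of a kind familiar from lower bounds in integer programming (Kaibel and Weltge, 2015; Dey et al., 2023b).

**Lemma 2.**

*a. Every set $A\subset P$ that proves optimality has at least $N$ elements.*

*b. If $x,y\in\mathcal K$ lie in a convex set on which $f\le f^*$, then $\|x-y\|^2\le2\Delta(x)+2\Delta(y)$.*

*c. $N\le T\le2+\#\{x\in\mathcal K:h(x,\bar x)\ge f^*\}$.*

*Proof.* For (a), the sets $\{x\in\bar{\mathcal K}:h(x,y)\le f^*\}$ with $y\in A$ form a cover of the required kind.

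For (b), note that

$$f^*\ge f\big(\tfrac{x+y}2\big)=\tfrac12f(x)+\tfrac12f(y)+\tfrac14\|x-y\|^2 .$$

For (c), the maximum in step 2 is always at least $f^*$. Every maximiser therefore satisfies $h(x,\bar x)\ge f^*$. If a maximiser already belongs to $A$, the maximum is at most $h(x,x)=f(x)$ and the method stops. At termination $A$ proves optimality. ∎

### 2.3. The outer shell

Write $v_i=R_i\omega_i$ with $\omega_i\in S$, and call $t_i=1-R_i^s$ the *depth* of $v_i$. The depths are uniform on $[0,1]$ and independent of the directions.

Let $\mu_0$ be $n$ times the uniform probability on $B$, restricted to depths at most $\tau$. It has mass $p$, and its inner radius is $R_0=(1-\tau)^{1/s}>0.7$. Put $\varphi_0=\varphi_{\mu_0}$, and let $\lambda_0$ be the value of $\varphi_0$ at radius $R_0$.

The function $\varphi_0$ is radial, convex and $p$-Lipschitz. For $|v|=\frac12$ and $0.7\le R\le1$, the triangle inequality gives $\int|v-R\omega|\,d\sigma(\omega)>R$. By compactness, $\varphi_0(v)-\varphi_0(0)\gtrsim p$ when $|v|=\frac12$. Hence the radial slope of $\varphi_0$ is at least $cp$ beyond radius $\frac12$, and

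$$|\varphi_0(v_i)-\lambda_0|\gtrsim p\,|t_i-\tau| . \tag{4}$$

Let $a_i=\mathbf 1\{t_i\le\tau\}$, and define

$$\Lambda=f(\mu_0)+\int(\varphi_0-\lambda_0)\,d(a-\mu_0),\qquad
\chi(x)=\sum_i|\varphi_0(v_i)-\lambda_0|\,|x_i-a_i| .$$

By (2),

$$f(x)=\Lambda-\chi(x)-\|x-\mu_0\|^2\qquad(x\in\bar{\mathcal K}). \tag{5}$$

Moreover, $\mathbb E\Lambda=f(\mu_0)$. This equality needs only that each location is uniform in $B$, and does not use independence.

## 3. The upper bound

Let $\lambda$ be the $p$-th largest of the numbers $\varphi_{\bar x}(v_i)$, and define the *reduced costs* $\rho_i=\varphi_{\bar x}(v_i)-\lambda$. First-order optimality gives $\bar x_i=1$ when $\rho_i>0$, and $\bar x_i=0$ when $\rho_i<0$. By (2),

$$f(x)=f(\bar x)+\sum_i\rho_i(x_i-\bar x_i)-\|x-\bar x\|^2\qquad(x\in P). \tag{6}$$

The $i$-th term of the sum is nonpositive whenever $x_i\in[0,1]$.

We first show that few reduced costs are small. The proof exposes one location last, as in the analysis of random binary programs by Beier and Vöcking (2006).

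**Lemma 3.** *Suppose $n^{1/10}\le p\le n/2$. Then*

*a. $\mathbb E\,\#\{i:|\rho_i|\le\gamma\}\lesssim M+\gamma/\tau$ for every $\gamma\ge0$;*

*b. $\mathbb EG\lesssim\min\{p,M\}^{1-1/d}$.*

*Proof.* We may assume that $n$ is large.

*Step 1: a likely event.* Fix a small constant $\beta>0$. Let $\mathcal G$ be the event that $\Lambda-f(\bar x)\le\beta p^2$ and at least $p$ locations have norm at least $0.7$. We claim that $\mathbb P(\mathcal G^c)\lesssim e^{-cp}$.

The second condition follows from Chernoff's bound, since $1-0.7^s\ge0.51$. For the first, let $p'=\sum_i a_i$. Given $p'$, the locations in the shell are independent with law $\mu_0/p$. The norm $\|a-(p'/p)\mu_0\|$ has conditional mean at most $\sqrt{p'}$, and changes by at most $\sqrt2$ when one of them is moved.

By the Chernoff and McDiarmid inequalities, this norm and $|p'-p|$ are at most any prescribed multiple of $p$, outside an event of probability $O(e^{-cp})$. Changing $|p'-p|$ coordinates of $a$ then gives $x\in\mathcal K$ with $\chi(x)+\|x-\mu_0\|^2\le\beta p^2$. The claim follows from (5). The event $\mathcal G^c$ contributes $O(1)$ to both expectations in the lemma.

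*Step 2: monotonicity along rays.* Let $k\ge2$ be an integer constant, chosen below. Fix an index $i$. For $v\in B$ and $\theta\in\{-1,0,1,k\}$, define

$$g_\theta(v)=\max\Big\{f(y)+\theta\varphi_y(v):\ y\in[0,1]^n,\ y_i=0,\ \textstyle\sum_j y_j=p-\theta\Big\}.$$

These functions do not depend on $v_i$. If $y$ is a maximiser and $\mu=y+\theta\delta_v$, then

$$f(\bar x)-O(kp)\le f(\mu)\le\Lambda+O(kp)-\|\mu-\mu_0\|^2 .$$

The first inequality follows by changing $O(k)$ units of mass in $\bar x$, and the second follows as in (5). On $\mathcal G$, therefore, $\|\mu-\mu_0\|^2\le2\beta p^2$. By (3), the oscillation of $\varphi_y-\varphi_0$ on $B$ is $O(\sqrt\beta\,p)$. The same holds for $\varphi_{\bar x}-\varphi_0$.

Take $\beta$ small and use convexity along rays. We obtain constants $0<c_0,c_1\le1$, independent of $k$, for which the following hold on $\mathcal G$:

- The potential $\varphi_{\bar x}$ and all the potentials $\varphi_y$ have radial slope at least $c_0p$ beyond radius $\frac12$.
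- Every location $v_j$ of norm less than $\frac12$ has $\rho_j\le-c_1p$. Here we use $\lambda\ge\min_{0.7\le|w|\le1}\varphi_{\bar x}(w)$.

Set $k=\lceil2/c_0\rceil$. Let $\mathcal G_i\supset\mathcal G$ be the event that the slope bound holds for all the maximisers $y$. This event does not depend on $v_i$.

On $\mathcal G_i$, move $v$ outwards along a ray, beyond radius $\frac12$. Then $g_k$ increases at rate at least $2p$, while $g_1$ is $p$-Lipschitz. Also, $g_{-1}$ decreases at rate at least $c_0p$, while $g_0$ is constant. Since $R_i$ has density at most $s$,

$$
\mathbb P\Big(\mathcal G,\ R_i\ge\tfrac12,\ \min\big\{|(g_k-g_1)(v_i)|,\ |(g_0-g_{-1})(v_i)|\big\}\le C\gamma\Big)\lesssim\gamma/p. \tag{7}
$$

*Step 3: proof of (a).* It suffices to treat $L\le\gamma<c_1p$. Call $i$ *marginal* if $|\rho_i|\le\gamma$. On $\mathcal G$, marginal locations have norm at least $\frac12$. The slope bound and the $p$-Lipschitz property of $\varphi_{\bar x}$ show that any two of them satisfy

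$$|v_i-v_j|\lesssim|\omega_i-\omega_j|+|\rho_i-\rho_j|/p . \tag{8}$$

Group the marginal locations by direction, using a $\lceil M\rceil$-partition. Each group has diameter $O(\gamma)$. Groups with at most $2k$ members contribute $O(M)$ in total.

Let $i$ belong to a larger group. Summing over its other members, either $\sum_j\bar x_j\ge k$ or $\sum_j(1-\bar x_j)\ge k$. In the first case we can move mass from them to make the $i$-th coordinate equal to $1$ or to $k$. In the second case we can move mass to them to make it equal to $0$ or to $-1$.

For both values $\theta$ in the relevant pair, (6) gives $g_\theta(v_i)\ge f(\bar x)-O(\gamma)$. It also gives

$$g_\theta(v_i)\le f(\bar x)+\rho_i(\theta-\bar x_i)\le f(\bar x)+O(\gamma).$$

Thus the event in (7) occurs. Summing (7) over $i$ proves (a).

*Step 4: proof of (b).* Work on $\mathcal G$. Let $F$ be the number of fractional coordinates of $\bar x$. They all have zero reduced cost, so $\mathbb EF\lesssim M$.

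Suppose $d\ge2$. We round pairs of coordinates, as in Ageev and Sviridenko (2004) and Cevallos et al. (2016). When $m\ge2$ fractional coordinates remain, (8) shows that two of their locations are within $O(m^{-1/d})$. Transfer a random amount $\theta$ of mean zero between these coordinates, so that both stay in $[0,1]$ and one becomes integral.

The expected loss in $f$ is $O(m^{-1/d}\,\mathbb E\theta^2)$, and $\sum_i x_i(1-x_i)$ decreases in expectation by $2\mathbb E\theta^2$. Hence the expected sum of $\theta^2$ over all steps is at most $p$. Each value of $m$ occurs at most once, and $|\theta|\le1$. Consequently

$$G\lesssim\min\Big\{\sum_{m\le F}m^{-1/d},\ \ p^{1-1/d}+\sum_{m\le p}m^{-1/d}\Big\}\lesssim\min\{F,p\}^{1-1/d}.$$

Jensen's inequality completes this case.

Suppose $d=1$. The fractional locations lie on the boundary of the planar convex set $\{\varphi_{\bar x}\le\lambda\}$. List them in cyclic order and round down the partial sums of their coordinates. Taking successive differences gives $x\in\mathcal K$ for which $x-\bar x$ has mass in $[-1,1]$ on every arc. A half-plane meets the curve in an arc, so (1) gives $\|x-\bar x\|^2\lesssim1$. By (6), $G\lesssim1$. ∎

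We now count solutions of small total reduced cost. Dey et al. (2023a) use this strategy for random linear binary programs.

**Proposition 4.** *For $2\le p\le n/2$, we have $\mathbb E\ln T\lesssim\Phi$.*

*Proof.* If $p<n^{1/10}$, then $M/p\ge n^{3/10}$, and the bound $T\le2+n^p$ suffices.

Otherwise, let $m=\min\{p,M\}$, $\gamma=m^{-1/d}$ and $W=\sum_i e^{-|\rho_i|/\gamma}$. Lemma 3 gives

$$\mathbb EG/\gamma\lesssim m,\qquad \mathbb EW\lesssim M+\gamma/\tau\lesssim M(1+M/p).$$

A solution $x\in\mathcal K$ is determined by the set $I=\{i:x_i\ne\lfloor\bar x_i\rfloor\}$, which has at most $2p$ elements. The condition $h(x,\bar x)\ge f^*$ is equivalent to $\sum_{i\in I}|\rho_i|\le G$. For every $z\ge1$, the number of such solutions is therefore at most

$$e^{G/\gamma}\sum_{j\le2p}\frac{W^j}{j!}\le e^{G/\gamma}z^{2p}e^{W/z}.$$

Take $z=1+\mathbb EW/p$, so that $\mathbb EW/z\le p\ln z$. By Lemma 2(c),

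$$\mathbb E\ln T\lesssim m+p\ln(1+\mathbb EW/p)\lesssim\Phi .\qquad∎$$

## 4. The lower bounds

By Lemma 2(b), near-optimal solutions that are far apart in the energy norm belong to different members of a cover. We produce such solutions in two ways, according to the size of $p/M$.

### 4.1. Small cardinalities

Let $z_1,\dots,z_p\in S$ maximise the sum of pairwise distances, and call the maximum $f_S$. This sum is convex in each point, so $f^*\le f_S$. Put

$$\ell=p^{-1/d},\qquad m_i=\#\{j:|z_i-z_j|\le\ell\}.$$

For $0<\delta\le\ell$, let $\kappa_i$ be the spherical heat kernel at time $\delta^2$ started from $z_i$, viewed as a density with respect to $\sigma$. We use the standard Gaussian bound (Li and Yau, 1986)

$$\kappa_i(\omega)\lesssim\delta^{-d}\exp(-c|\omega-z_i|^2/\delta^2).$$

**Lemma 5.**

*a. $\sum_i m_i\lesssim p$, and $\sum_i\kappa_i(\omega)/m_i\lesssim\delta^{-d}$ for every $\omega\in S$.*

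*b. If $\tilde z_1,\dots,\tilde z_p$ are independent with densities $\kappa_1,\dots,\kappa_p$, then*

$$\mathbb E\sum_{i<j}|\tilde z_i-\tilde z_j|\ge f_S-O(p\delta^2/\ell).$$

*Proof.* (a) Since $\varphi_\sigma$ is constant on $S$, equation (2) shows that $\nu=\sum_i\delta_{z_i}$ minimises $\|\nu-p\sigma\|$ among configurations of $p$ points on $S$. Choosing one independent uniform point in each cell of a $p$-partition shows that $\|\nu-p\sigma\|^2\lesssim p\ell$. By Lemma 1,

$$\ell^s\sum_i m_i\lesssim\int\nu(B(z,\ell))^2dz\lesssim\ell^d\,p\ell+p^2\ell^{2d+1}\lesssim p\ell^s .$$

For the second claim, tile $\mathbb R^s$ by cubes of diameter $\delta$. The sum of $1/m_i$ over the points $z_i$ in any one cube is at most $1$. Now sum the Gaussian bound over the cubes.

(b) Let $\varrho(\omega,\omega')=|\omega-\omega'|$, and let $\nabla^2$ be the spherical Laplacian in one variable. By the heat equation, the time derivative of the expectation is $\mathbb E\sum_{i\ne j}\nabla^2\varrho(\tilde z_i,\tilde z_j)$. It suffices to bound this below by $-O(p/\ell)$.

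If $d=1$, then $\nabla^2\varrho\ge-\frac12$ in the sense of distributions. The bound follows because $p^2=p/\ell$.

If $d\ge2$, then

$$\nabla^2\varrho=\frac{d-1}{\varrho}-\frac{2d-1}{4}\,\varrho,$$

and this function has mean zero on $S$. It is therefore enough to show that any $p$ distinct points of $S$ satisfy

$$\sum_{i\ne j}\varrho\le p^2\iint\varrho\,d\sigma\,d\sigma,\qquad
\sum_{i\ne j}\frac1\varrho\ge p^2\iint\frac1\varrho\,d\sigma\,d\sigma-O(p/\ell).$$

The first inequality follows from (2). The second is a known bound on Riesz energy (Wagner, 1990; Brauchart, 2006), and we recall a short proof. The kernel

$$\pi^{-1/2}\int_0^{\ell^{-2}}e^{-w\varrho^2}w^{-1/2}\,dw$$

is at most $1/\varrho$. It is positive definite and rotation invariant, so its sum over all ordered pairs is at least $p^2$ times its mean. Its diagonal value is $O(1/\ell)$. Its mean differs from that of $1/\varrho$ by $O(\ell^{d-1})$, since $\int e^{-w\varrho^2}d\sigma\lesssim w^{-d/2}$. Finally, $p^2\ell^{d-1}=p/\ell$. ∎

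**Proposition 6.** *There is a constant $c_*\in(0,\frac12]$ such that, if $2\le p\le c_*M$, then $\ln N\gtrsim p\ln(M/p)$ with probability at least $0.9$.*

*Proof.* The assumption implies $p\le\sqrt n$ and $1/L\ge n^{1/(2s)}$. By taking $c_*$ small, we may assume that $n$ and $M/p$ are large. Set

$$\delta=\sqrt{L\ell},\qquad J=\lceil(\delta/L)^d\rceil=\big\lceil\sqrt{M/p}\,\big\rceil .$$

*Step 1: near-optimal solutions.* By Lemma 5(a), we can choose weights $w_i=c\delta^d/m_i$ with $\sum_i w_i\kappa_i\le1$. Independently for each location, with direction $\omega$, assign label $i$ with probability $w_i\kappa_i(\omega)$. With the remaining probability assign no label.

Given the labels, all depths and directions are independent. The depths are uniform, and the directions with label $i$ have density $\kappa_i$.

Since $nw_i\gtrsim n\delta^d/p\gtrsim J/L$, with probability at least $0.99$ every label $i$ occurs at least $nw_i/2\ge J$ times. Condition on such a labelling. Call the $J$ locations of least depth with each label its *candidates*. Each candidate with label $i$ has expected depth $O(J/(nw_i))=O(m_iL/p)$.

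Form $X\in\mathcal K$ by choosing one candidate uniformly for each label. Its directions have the law in Lemma 5(b), and its expected total depth is $O(L)$. Projecting its locations onto $S$ changes $f$ by at most $p$ times the total depth. Hence

$$\mathbb E\Delta(X)\le f_S-\mathbb Ef(X)\lesssim pL .$$

Call a solution *good* if $\Delta\le C_1pL$ and all its locations have norm at least $\frac12$. For a sufficiently large constant $C_1$, the solution $X$ is good with probability at least $0.99$.

*Step 2: two such solutions are far apart.* Form $X'$ by a second, independent choice of candidates. Assign every feasible solution to one member of a smallest cover containing it. Let $\mathcal C$ be the event that $X$ and $X'$ are both good and are assigned to the same member. On $\mathcal C$, Lemma 2(b) gives $\|X-X'\|^2\le4C_1pL$.

Let $r=C_2L$. Suppose that $k$ locations of $X'$ are farther than $2r$ from every location of $X$. Then

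$$\int|(X'-X)(B(z,r))|\,dz\gtrsim kr^s,$$

so Lemma 1 gives $kr\lesssim\|X-X'\|^2$. For a sufficiently large constant $C_2$, it follows that $k\le p/4$ on $\mathcal C$.

By Lemma 5(a), there is a fixed set $I$ of at least $p/2$ labels with $m_i=O(1)$. On $\mathcal C$, for at least $p/4$ labels in $I$, the direction chosen by $X'$ lies in the union $U$ of the caps of radius $4r$ around the directions of $X$.

Condition on the depths, on the indices chosen by $X$, and on their directions. The events just described are then independent across labels. The event for label $i$ has probability at most $1/J+\int_U\kappa_i\,d\sigma$. Since $\sigma(U)\lesssim pL^d$ and $\sum_{i\in I}\kappa_i\lesssim\delta^{-d}$, these probabilities sum to $O(p/J)$. Thus

$$\mathbb P(\mathcal C)\le q:=(C/J)^{p/4}.$$

*Step 3: the size of the cover.* Let $\pi$ be the conditional probability that $X$ is good, given the locations and labels. Given these data, $X$ and $X'$ are independent with the same law. By Cauchy–Schwarz, $\mathbb P(\mathcal C)\ge\mathbb E[\pi^2/N]$. Markov's inequality now yields

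$$\mathbb P(\pi<\tfrac12)\le0.02,\qquad \mathbb P\big(\pi\ge\tfrac12,\ N\le q^{-1/2}\big)\le4\sqrt q .$$

For small $c_*$, we conclude that $\ln N\ge\frac p8\ln(J/C)\gtrsim p\ln(M/p)$ with probability at least $0.9$. ∎

### 4.2. Large cardinalities

We begin by showing that optimal solutions are close to the outer shell, in the sense of (5).

**Lemma 7.** *If $c_*M\le p\le n/2$, then $\mathbb E(\Lambda-f^*)\lesssim pL$.*

*Proof.* We may assume that $n$ is large. Since $p\gtrsim n^{1/3}$, Lemma 3 gives

$$\mathbb EG\lesssim ML\lesssim pL . \tag{9}$$

It therefore suffices to construct a suitable fractional solution.

Take an $m$-partition with $m=\min\{p,\lfloor M\rfloor\}\asymp M$, and put $k=p/m\ge1$. In each cell, give weight $1$ to the $\lfloor k\rfloor$ locations of least depth, and weight $k-\lfloor k\rfloor$ to the next. Call the resulting vector $x$. Each cell has at least $k$ locations outside an event of probability $O(me^{-cn^{1/s}})$. That event is negligible, because $\Lambda-f(\bar x)\lesssim n^2$.

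Let $n_j(t)$ count the locations of cell $j$ with depth at most $t$. It is binomial with mean $kt/\tau$. Writing $t=1-R^s$, define

$$
U_j(R)=\begin{cases}(n_j(t)-k)_+,&t\le\tau,\\ (k-n_j(t))_+,&t>\tau,\end{cases}
\qquad
D_j(R)=\min\{n_j(t),k\}-\min\{kt/\tau,k\}.
$$

The binomial moment generating function at $\pm k^{-1/2}$ gives

$$\mathbb EU_j(R)^b\lesssim k^{b/2}\exp\big(-c\sqrt k\,|R-R_0|/\tau\big),\qquad b=1,2 .$$

As $\varphi_0$ is $p$-Lipschitz,

$$\mathbb E\chi(x)\le p\sum_j\int_0^1\mathbb EU_j(R)\,dR\lesssim pm\tau\le pL .$$

For $t\le\tau$ we have $\mathbb ED_j^2\le\operatorname{Var}n_j(t)\le k$. For $t>\tau$ we have $|D_j|=U_j$. Hence $\int_0^1\mathbb ED_j^2\,dR\lesssim k\tau$.

Condition on the depths and cell memberships. The directions remain independent and uniform in their cells, so the variance of the measure $x$ in the energy norm is $O(pL)$. The conditional mean of $x-\mu_0$ is a sum of $m$ terms. Its $j$-th term is an average of measures on rays, each of mass zero and squared norm $\int_0^1D_j^2\,dR$. The triangle and Cauchy–Schwarz inequalities give

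$$\mathbb E\|x-\mu_0\|^2\lesssim pL+m^2k\tau\lesssim pL .$$

Now apply (5) and (9). ∎

Perturbing a random instance is an established way to find distant near-optimal solutions (Chatterjee, 2008). Here we move each small patch slightly inwards or outwards according to a random sign. The new optimum responds to the signs at first order in the size of the perturbation, but loses objective value only at second order. Integrality, through Lemma 1, turns this difference into a lower bound on $N$.

**Proposition 8.** *If $c_*M\le p\le n/2$, then $1+\mathbb E\ln N\gtrsim M$.*

*Proof.* We choose constants $H$ large, $\eta$ small and $\varepsilon$ small, in that order. In particular, $H\eta\le1$, $H\varepsilon^2\le1$ and $\varepsilon\le c_*/2$. Until the last line, implicit constants do not depend on these choices. We may assume that $M$ is sufficiently large in terms of them. Put

$$Z=H\tau,\qquad \alpha=\varepsilon M/p\le\tfrac12,\qquad E_0=p^2\alpha^2Z=H\varepsilon^2ML .$$

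Take a $\lceil M/\eta\rceil$-partition whose cells have diameter at most $r\asymp\eta^{1/d}L$. Since $\tau=L/M$, we may assume $2Z\le r\le\frac12$. Let $j(i)$ be the cell containing $\omega_i$.

*Step 1: the perturbation.* Give the cells independent uniform signs $\xi_j$, independent of $V=(v_1,\dots,v_n)$. Let $\psi$ equal $\alpha$ on $[0,Z]$, equal $-\alpha$ on $(Z,2Z]$, and vanish elsewhere. Set $\Psi(t)=\int_0^t\psi$. Keep all directions fixed, and define new depths by

$$t_i=t_i'+\xi_{j(i)}\Psi(t_i').$$

Primes will refer to the resulting instance $V'$. Given the directions and signs, the $t_i'$ are independent, with densities $1+\xi_{j(i)}\psi\le2$. Averaging over the signs shows that each $v_i'$ is uniform in $B$. Let $X$ be an optimal solution for $V'$, chosen as a function of $V'$ alone.

Let $D(t)=s^{-1}(1-t)^{1/s-1}\Psi(t)$. This function is $O(\alpha Z)$ and has Lipschitz constant $O(\alpha)$. Taylor's theorem gives

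$$R_i'-R_i=\xi_{j(i)}D(t_i')+O(\alpha^2Z)=\xi_{j(i)}D(t_i)+O(\alpha^2Z).$$

Put $e_{il}=\langle\omega_i,v_i-v_l\rangle/|v_i-v_l|\in[-1,1]$. The objective is convex in the radii. Hence, for every $x\in\mathcal K$,

$$
\sum_{i\ne l}x_ix_le_{il}D(t_i)\xi_{j(i)}-O(E_0)\ \le\ f'(x)-f(x)\ \le\ \sum_{i\ne l}x_ix_le'_{il}D(t'_i)\xi_{j(i)}+O(E_0). \tag{10}
$$

For $x=x^*$, the sum on the left has mean zero. Therefore

$$\mathbb Ef'(X)\ge\mathbb Ef'(x^*)\ge\mathbb Ef^*-O(E_0). \tag{11}$$

We have $\mathbb E\Lambda'=\mathbb E\Lambda$ and $E_0\lesssim pL$. Lemma 7, together with (4) and (5) for $V'$, now gives

$$\mathbb E\,\Xi\lesssim M,\qquad\text{where }\ \Xi=\sum_i|X_i-a_i'|\,\frac{|t_i'-\tau|}{\tau}. \tag{12}$$

We will use the following consequence. If each $F_i\ge0$ depends only on the directions and on the depths $t_l'$ with $l\ne i$, then

$$\mathbb E\sum_i|X_i-a_i'|F_i\lesssim\big(pM\max_i\mathbb EF_i^2\big)^{1/2}. \tag{13}$$

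Indeed, for every $\beta>0$ the sum is at most $\beta\,\Xi+\sum_i(F_i-\beta|t_i'-\tau|/\tau)_+$. Integrating the $i$-th term over $t_i'$ bounds its expectation by $2\tau\,\mathbb EF_i^2/\beta$. Optimising $\beta$ proves (13).

*Step 2: what $V'$ reveals about the signs.* By Bayes' rule,

$$\zeta_j:=\mathbb E[\xi_j\mid V']=\tanh\Big(\sum_{i:\,j(i)=j}\operatorname{artanh}\psi(t_i')\Big).$$

Let $\zeta_j^I$ be the same expression with the indices in $I$ omitted, and write $\zeta_j^i$ when $I=\{i\}$. Omitting one index changes the absolute value by at most $\alpha$. The addition formula for $\tanh$ also gives

$$|\zeta_{j(i)}-\psi(t_i')|\le2|\zeta^i_{j(i)}| . \tag{14}$$

Given the directions and signs, the summands are independent, with means and variances $O(\alpha^2Z)$. If there are $k$ summands and $y=k\alpha^2Z$, the conditional second moment of $\zeta_j^I$ is $O(\min\{1,y+y^2\})=O(y)$. The expected number of summands is at most $\eta n/M$. Thus, even conditionally on the directions indexed by $I$,

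$$\mathbb E(\zeta_j^I)^2\lesssim H\eta\,\alpha^2p/M . \tag{15}$$

*Step 3: $X$ is nearly optimal for $V$.* We claim that

$$\mathbb E\Delta(X)\lesssim E_0 . \tag{16}$$

By (11), it suffices to bound the expectation of the sum on the right of (10) at $x=X$. Split this sum according to

$$X_iX_l=a_i'a_l'+(X_i-a_i')X_l+a_i'(X_l-a_l').$$

For the first part, condition on the directions and integrate over $t_i',t_l'\in[0,\tau]$. Since

$$\mathbb E\big[\xi_{j(i)}(1+\alpha\xi_{j(i)})(1+\alpha\xi_{j(l)})\big]\in\{\alpha,2\alpha\},$$

each pair contributes $O(\tau^2\alpha^2Z)$. The total is $O(E_0)$.

In the other two parts, condition on $V'$ to replace $\xi_{j(i)}$ by $\zeta_{j(i)}$. The second part is then at most

$$O(p\alpha Z)\sum_i|X_i-a_i'|\,\big(\alpha+|\zeta^i_{j(i)}|\big).$$

Its expectation is $O(E_0)$ by (13), (15) and $M\lesssim p$.

The third part is at most $O(\alpha Z)\sum_l|X_l-a_l'|F_l$, where

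$$F_l=\sum_{i\ne l}a_i'\big(\alpha+|\zeta^l_{j(i)}|\big).$$

Expand $F_l^2$. In the term indexed by $i$ and $k$, omit all of $I=\{i,k,l\}$ from both posterior means. This increases each bracket by at most $2\alpha$. The brackets then do not depend on $t_i'$ or $t_k'$. The conditional probability that $a_i'a_k'=1$ is at most $4\tau^2$ if $i\ne k$, and at most $2\tau$ if $i=k$.

By (15), it follows that $\mathbb EF_l^2\lesssim p^3\alpha^2/M$. Inequality (13) therefore bounds the expectation of the third part by $O(E_0)$. This proves (16).

*Step 4: $X$ responds to the signs.* Choose a point $z_j$ in each cell. Let $b_j$ be the average of the indicator of $B(z,3r)$ over $z\in B(z_j,r)$. This function equals $1$ on $B(z_j,2r)$, vanishes outside $B(z_j,4r)$, and is $O(1/r)$-Lipschitz.

The cells have measure of order $r^d$, so any ball of radius $8r$ contains $O(1)$ of the points $z_j$. In particular, $g=\sum_j\xi_jb_j$ is $O(1/r)$-Lipschitz. Define

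$$\Gamma(y)=\sum_i g(v_i)(y_i-x_i^*).$$

We claim that

$$\mathbb E\,\Gamma(X)\ge\tfrac12\alpha p=\tfrac12\varepsilon M . \tag{17}$$

The terms involving $x^*$ have mean zero. Replacing $g(v_i)$ by $g(v_i')$ in the remaining terms changes their sum by $O(p\alpha Z/r)$. This is at most $\alpha p/8$ when $M$ is large.

Whenever $t_i'\le2Z$, we have $b_{j(i)}(v_i')=1$. Given the directions, the signs of the other cells are independent of $v_i'$. Hence

$$\mathbb E\sum_i a_i'g(v_i')=n\alpha\tau=\alpha p .$$

It remains to bound $\mathbb E\sum_i(X_i-a_i')g(v_i')$ from below. By (14),

$$\big|\mathbb E[g(v_i')\mid V']-\psi(t_i')\big|\le F_i:=2\sum_{j:\,|z_j-\omega_i|\le8r}|\zeta_j^i| .$$

By (13) and (15), these errors contribute $O(\alpha p\sqrt{H\eta})$ in expectation.

Next, $\mathbb E\sum_i(X_i-a_i')=0$. Also, $\psi-\alpha$ vanishes up to depth $Z$, and $X$ selects at most $\Xi/(H-1)$ locations of greater depth in $V'$. Therefore

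$$\mathbb E\sum_i(X_i-a_i')\psi(t_i')=\mathbb E\sum_i(X_i-a_i')(\psi(t_i')-\alpha)\ge-\frac{2\alpha\,\mathbb E\,\Xi}{H-1}\ge-O(\alpha p/H).$$

Choose $H$ large and then $\eta$ small, so that each of the last two losses is at most $\alpha p/8$. This proves (17).

*Step 5: a small cover cannot produce this response.* All measures now refer to the original locations $V$. By Lemma 1 and the bounded overlap of the balls $B(z_j,r)$, every difference $u$ of two feasible solutions satisfies

$$\sum_j\Big|\int b_j\,du\Big|\lesssim\frac{\|u\|^2}{r},\qquad
\sum_j\Big(\int b_j\,du\Big)^2\lesssim\frac{\|u\|^2}{r}. \tag{18}$$

Take a smallest convex cover for $V$, and choose a best feasible solution in each member. This gives at most $N$ representatives, determined by $V$ alone. Let $Y$ be the representative of a member containing $X$. Then $\Delta(Y)\le\Delta(X)$, and Lemma 2(b) gives $\|X-Y\|^2\le4\Delta(X)$. By (16) and (18),

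$$\mathbb E|\Gamma(X)-\Gamma(Y)|\lesssim E_0/r\lesssim H\eta^{-1/d}\varepsilon^2M .$$

For sufficiently small $\varepsilon$, inequality (17) therefore implies $\mathbb E\,\Gamma(Y)\ge\varepsilon M/4$.

For a representative $y$, put $w(y)=\sum_j(\int b_j\,d(y-x^*))^2$. Equation (6) gives $\|y-\bar x\|^2\le G+\Delta(y)$ and $\|x^*-\bar x\|^2\le G$. By (9), (16) and (18),

$$\mathbb Ew(Y)\lesssim\mathbb E\big(G+\Delta(X)\big)/r\lesssim\eta^{-1/d}M .$$

Given $V$, each $\Gamma(y)$ is a weighted sum of independent signs. Thus, for every $\beta>0$,

$$\mathbb E\big[e^{\beta\Gamma(y)-\beta^2w(y)/2}\,\big|\,V\big]\le1 .$$

Sum over the representatives and apply Jensen's inequality. This gives

$$\beta\,\mathbb E\,\Gamma(Y)-\tfrac12\beta^2\,\mathbb Ew(Y)\le\mathbb E\ln N .$$

Taking $\beta=c\,\varepsilon\eta^{1/d}$ with $c$ small, we obtain $\mathbb E\ln N\gtrsim\varepsilon^2\eta^{1/d}M$. The constants $\varepsilon$ and $\eta$ depend only on $s$, so the proof is complete. ∎

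### 4.3. The main theorem

The three propositions together cover every cardinality up to $n/2$.

**Theorem 9.** *For every $s\ge2$ there are constants $c,C>0$ with the following property. Let $v_1,\dots,v_n$ be independent and uniform in the unit ball of $\mathbb R^s$, and let $2\le p\le n/2$. Put $M=(n/p)^{1-1/s}$ and $\Phi=p\ln(1+M/p)$. Then*

$$c\,\Phi-C\le\mathbb E\ln N\le\mathbb E\ln T\le C\,\Phi .$$

*The least number of tangent planes at points of $P$ that prove optimality lies between $N$ and $T$. If $p\le cM$, then also $N\ge e^{c\Phi}$ with probability at least $0.9$.*

*Proof.* Lemma 2 gives the comparisons with $N$ and $T$, and Proposition 4 gives the upper bound. If $p\le c_*M$, then $\Phi\asymp p\ln(M/p)$, and the lower bounds follow from Proposition 6 and $N\ge1$. If $p\ge c_*M$, use Proposition 8 and $\Phi\le M$. ∎

## 5. Conclusion and future work

We have determined the order of the expected logarithm of the number of tangents needed for the diversity problem on uniform points in a ball of fixed dimension, for $2\le p\le n/2$. Difficult instances arise without high dimension or designed data. In a disc, with $p$ of order $n^{1/3}$, the geometric mean of the required number is $\exp(\Theta(n^{1/3}))$. Once the tangent at the continuous optimum is included, the repeated ILP method has the best possible exponent on these instances, up to constants.

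The lower bound concerns tangents at points of $P$ and branch and bound based on relaxations that overestimate $f$. It is not a running time bound for all algorithms, and it does not bound the number of cuts in extended formulations such as coordinate partitioning. Whether those formulations avoid the growth found here is a natural next question.

Two further questions remain open. Our upper bound uses the tangent at $\bar x$, and we have not proved it for all $p$ when that tangent is omitted. For $p\ge c_*M$, our lower bound holds in expectation, and it would be interesting to prove it with probability tending to one as $M\to\infty$.
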